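# Localized spectrum slicing in the spectral norm, with bounds on the basis size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized spectrum slicing (LSS) approximates a Gaussian function of a sparse Hermitian matrix $A$, scaled so that $\|A\|_2\le1$, by a product of sparse factors computed from submatrices. Lin bounded the largest entry of the error. We change the local step and obtain, for every graph and every partition, the spectral norm bound $(\varepsilon_m^2+\tau^2)^{1/2}$. Here $\tau$ is a truncation tolerance, $m$ is the buffer width, and $\varepsilon_m$ is the error of best polynomial approximation of degree $m$. The basis size exceeds the numerical rank by at most $2\ln(1/\tau)+2$ vectors per boundary vertex. For approximations with Lin's block structure, the term $\varepsilon_m$ is optimal in the worst case, and so is the order of the boundary term.

Letting both factors overlap, we then construct an almost orthonormal local basis that captures a spectral window. Every such $A$ of order $n$ has one with at most $(1+\delta)(N+\beta n)+3$ vectors, where $N$ counts the eigenvalues in a window wider by the factor $1+\delta$. The support radius depends on $\delta$, $\beta$, the window and the accuracy, but not on $n$ or the graph. The cost is polynomial for fixed parameters. A comparable size is reached at linear cost if the graph has bounded degree and can be cut into bounded pieces with few boundary vertices.

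## 1. Introduction

Consider a sparse Hermitian matrix $A$ of order $n$ with spectrum in $[-1,1]$, and suppose that the eigenvectors with eigenvalues near $\mu\in[-1,1]$ are wanted. These vectors are usually dense. One may still hope to represent them by a small number of sparse vectors.

Lin [18] proposed to obtain such vectors from $f(A)$, where
$$f(x)=e^{-(x-\mu)^2/\sigma^2},\qquad \sigma>0 .$$
The graph of $A$ is partitioned into elements $E_1,\dots,E_M$, and each $E_\kappa$ is extended by a buffer of width $m$ to a set $Q_\kappa$. Local eigen-decompositions, followed by singular value decompositions truncated at level $\tau$, give
$$\tilde f=\sum_{\kappa=1}^M U_\kappa V_\kappa,\qquad \text{columns of $U_\kappa$ supported in $Q_\kappa$,}\quad \text{rows of $V_\kappa$ supported in $E_\kappa$.}\tag{1.1}$$
The columns of all the $U_\kappa$ form the basis set, and their number is denoted by $n_b$. The main theorem of that paper [18, Theorem 3.4] states that, for every $\alpha>0$,
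$$\|f(A)-\tilde f\|_{\max}\le 2K\rho^{m/2+1}+\tau,\qquad \rho=\frac1{1+\alpha\sigma},\quad K=\frac{2e^{\alpha^2}}{\rho\alpha\sigma}.\tag{1.2}$$

Eigenvectors are controlled by the spectral norm. Converting (1.2) to that norm costs a factor that grows with the size of the neighborhoods, which can be exponential in $m$. The theorem also gives no bound on $n_b$ or on the conditioning of the basis. Condition numbers of $10^{13}$ are reported in [18], and controlling them is left there as future work.

### 1.1. Contribution

Put $L=\ln(1/\tau)$ and $w=\sigma\sqrt L$, and let $N(a)$ count the eigenvalues with $|\lambda-\mu|<a$. Then $N(w)$ is the least rank of a matrix within spectral distance $\tau$ of $f(A)$. Let $b$ be the number of vertices that have a neighbor in another element. Let $\varepsilon_m$ be the uniform distance on $[-1,1]$ from $f$ to the polynomials of degree at most $m$.

Theorem 3.2 keeps the hypotheses of (1.2) and the form (1.1), but uses a different local step. It gives
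$$\|f(A)-\tilde f\|_2\le(\varepsilon_m^2+\tau^2)^{1/2}\le K\rho^{m+1}+\tau,\qquad n_b\le N(w)+(2L+2)\,b .$$
The error bound involves neither the vertex degrees nor the overlap of the sets $Q_\kappa$. Proposition 3.3 shows that, within the form (1.1), the term $\varepsilon_m$ cannot be lowered and a boundary term of order $Lb$ is necessary.

On graphs without small separators the boundary term can exceed $n$. Theorem 4.4, our main result, overcomes this by allowing the second factor to overlap as well. For $\tau\le1/e$ and small parameters $\delta,\beta$, it gives a matrix $Y$ with
$$\|Y^*Y-I\|_2\le\tau,\qquad \|f(A)-p_m(A)YY^*\|_2\le\varepsilon_m+2\tau ,$$
where $p_m$ is the best approximation to $f$ of degree $m$. When $w\le1$, the columns of $Y$ are supported in balls of radius $O_\delta(\sigma^{-1}\sqrt L\,\ln(L/\beta))$. This radius depends neither on the graph nor on the partition. One may therefore take a single element, so that $b=0$, and obtain
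$$n_b\le(1+\delta)\big(N((1+\delta)w)+\beta n\big)+3$$
on every graph. The price of that choice is one global computation of polynomial cost.

### 1.2. Related work

The use of polynomial approximation to prove decay of matrix functions is classical [6, 12]. In particular $p_m(A)$ has error at most $\varepsilon_m$, but it supplies no reduced basis. The divide-and-conquer method of Cortinovis, Kressner and Massei has spectral norm error at most $4\varepsilon_m$ times the recursion depth [9, Theorem 8]. It does not reduce the rank either.

Local eigenvectors enriched by resolvents applied to the interface are standard in substructuring; see Craig and Bampton [10], Bekas and Saad [5], and Kalantzis, Xi and Saad [17]. Lemma 3.1 is a version of that idea. What we add in section 3 is its exact matching to the Gaussian and the lower bounds. The passage from best approximation to tridiagonal matrices in Proposition 3.3(a) follows Montanaro and Shao [20].

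Localized bases for the low end of the spectrum of elliptic operators are constructed in [15, 19, 22], with errors that decay algebraically in the basis size. Cornean, Gontier, Levitt and Monaco [8] represent $N$ bands of a generic time-reversal symmetric crystal by $N+1$ localized orthonormal functions per cell. A qualitative relative of our factorization, for amenable groups, is the comparison theorem of Elliott, Li, Niu and Zhang [13]. All of these results use the geometry of the underlying space.

Our tool for avoiding geometry is the sparsification theorem of Batson, Spielman and Srivastava [3]. It has been used for column selection [7] and for sampling near the critical density [21]. Column selection is also the basis of the localization method in [11]. The new step here turns a sampling set into an almost orthonormal basis whose support radius is independent of the graph. It uses Löwdin orthogonalization and a weighted norm argument in the spirit of Jaffard [16].

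### 1.3. Contents

Section 2 fixes notation and collects two tools. Section 3 treats approximations of the form (1.1). Section 4 constructs the almost orthonormal basis and discusses its cost and its use for interior eigenvalues. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

Throughout, $A$ is Hermitian with $\|A\|_2\le1$, and $\mu\in[-1,1]$, $\sigma>0$, $0<\tau<1$. The symbols $L,w,N(a),b,\varepsilon_m,p_m$ are as in section 1.1. Note that $f(x)>\tau$ exactly when $|x-\mu|<w$. The spectral projector of $A$ for $|\lambda-\mu|<a$ is $P_a$. We write $\preceq$ for the semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line.

Distances are measured in the graph of $A$. The set $Q_\kappa$ consists of the vertices within distance $m$ of $E_\kappa$, and $A_\kappa$ is the principal submatrix on $Q_\kappa$, padded with zeros. The set of boundary vertices is $\partial$, so $b=|\partial|$.

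Consider a product of diagonal matrices and at most $r$ copies of $A$. Its entries are sums over walks of length at most $r$. Hence its $j$-th column is supported in the ball of radius $r$ about $j$, and depends only on the entries indexed by that ball. We call this *finite propagation*.

Since $0\le f\le1$, we have $\varepsilon_m\le1/2$. Bernstein's theorem gives $\varepsilon_m\le K\rho^{m+1}$ [18, Theorem 2.2].

### 2.2. Sampling and cutoff functions

**Theorem 2.1** (Batson, Spielman and Srivastava). *Let $\mathcal W$ be a subspace of $\mathbb C^n$ and let $0<\delta\le1$. There is a nonnegative diagonal matrix $D$ with at most $\lceil(1+\delta)\dim\mathcal W\rceil$ nonzero entries such that*
$$\|x\|_2\le\|Dx\|_2\le\frac{\sqrt{1+\delta}+1}{\sqrt{1+\delta}-1}\,\|x\|_2\le\frac6\delta\,\|x\|_2,\qquad x\in\mathcal W .$$
*It can be computed deterministically in polynomial time.*

This is [3, Theorem 3.1] applied to the rows of an orthonormal basis of $\mathcal W$. For complex vectors see [2].

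Define the angular distance of $x,x'\in[-1,1]$ as $|\arccos x-\arccos x'|$. Let $\mathcal I\subset[-1,1]$ be a closed interval, let $\vartheta>0$ and let $0<\xi\le1/2$. A function $h:[-1,1]\to[0,1]$ is a *$\xi$-cutoff* for $\mathcal I$ if $h\ge1-\xi$ on $\mathcal I$, and $h\le\xi$ at angular distance at least $2\vartheta$ from $\mathcal I$.

**Lemma 2.2.** *(a) There is a polynomial $\xi$-cutoff of degree at most $C\vartheta^{-1}\ln(1/\xi)$.*

*(b) There is a $\xi$-cutoff $\sum_{l\ge1}q_l$, where the $q_l$ are polynomials with*
$$\deg q_l\le l/s,\qquad \max_{[-1,1]}|q_l|\le Ce^{-l},\qquad 1/s=C\vartheta^{-1}\ln\big(2+\ln(1/\xi)\big).$$

*Proof.* Let $u$ be the indicator function of the $\vartheta$-neighborhood of $\{\theta\in\mathbb R:\cos\theta\in\mathcal I\}$. It is even and $2\pi$-periodic with at most four jumps per period, so its Fourier coefficients satisfy $|\hat u_j|\le1/|j|$. Let $\varphi$ be an even probability density on $\mathbb R$ with mass at most $\xi$ outside $(-\vartheta,\vartheta)$, and put $\hat\varphi(j)=\int\varphi(t)e^{-ijt}dt$. Then
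$$h(\cos\theta)=(u*\varphi)(\theta)=\sum_{j\in\mathbb Z}\hat u_j\,\hat\varphi(j)\cos j\theta\tag{2.1}$$
defines a $\xi$-cutoff. The $j$-th term is a polynomial of degree at most $|j|$ in $\cos\theta$.

(a) Take $\varphi(t)$ proportional to $(\sin v/v)^{2k}$ with $v=et/\vartheta$. Then $\hat\varphi(j)=0$ for $|j|>2ke/\vartheta$. The integral of $(\sin v/v)^{2k}$ over $|v|\ge e$ is at most $2e^{1-2k}/(2k-1)$. On $|v|\le k^{-1/2}$ the integrand is at least $(1-v^2/6)^{2k}\ge2/3$. The mass outside $(-\vartheta,\vartheta)$ is therefore at most $\frac32e^{1-2k}$, and $k=\lceil\ln(1/\xi)\rceil+1$ suffices.

(b) Take $\varphi(t)$ proportional to $\exp(-\cosh(t/s))$. Its mass outside $(-\vartheta,\vartheta)$ is at most $C\exp(-e^{\vartheta/s}/4)$, which is at most $\xi$ for the stated $s$. We have $|\exp(-\cosh(v+iy))|=\exp(-\cos y\cosh v)$. Moving the contour to $|\operatorname{Im}t|=s$ thus gives $|\hat\varphi(j)|\le Ce^{-s|j|}$. For $l\ge1$, the terms of (2.1) with $|j|>l/s$ contribute at most
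$$C\sum_{j>l/s}\frac{e^{-sj}}j\le Ce^{-l}(1+1/s)\min(1,s)\le Ce^{-l}.$$
Let $q_1$ collect the terms with $|j|\le1/s$. For $l\ge2$, let $q_l$ collect those with $(l-1)/s<|j|\le l/s$. ∎

## 3. Localized spectrum slicing in the spectral norm

### 3.1. Algorithm

Let $H=A-\mu I$, and let $H_0$ be its block diagonal part with respect to the partition. Fix $a>0$ and an integer $k\ge1$. Let $\Pi_0$ be the spectral projector of $H_0$ for $(-a,a)$. Let $R$ be zero on $\operatorname{Ran}\Pi_0$ and the inverse of $H_0$ on its orthogonal complement. Define $\Pi$ as the orthogonal projector onto
$$\operatorname{Ran}\Pi_0+\operatorname{span}\{R^je_i:\ i\in\partial,\ 1\le j\le k\}.\tag{3.1}$$
The matrices $\Pi_0$, $R$ and $\Pi$ are block diagonal, and their $\kappa$-th blocks are determined by $A_{E_\kappa,E_\kappa}$ and $\partial\cap E_\kappa$.

**Lemma 3.1.** *We have $\operatorname{rank}\Pi\le N(a)+(k+1)b$, and*
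$$\|(I-\Pi)x\|_2\le a^{-j}\|H^jx\|_2\qquad\text{for all }x\in\mathbb C^n,\ 0\le j\le k .$$

*Proof.* The rows and columns of $H-H_0$ vanish outside $\partial$. Since $I-RH=\Pi_0-R(H-H_0)$ and $R\Pi_0=0$, the range of
$$I-R^jH^j=\sum_{l=0}^{j-1}R^l(I-RH)H^l$$
lies in (3.1). Hence $I-\Pi=(I-\Pi)R^jH^j$, and the inequality follows from $\|R\|_2\le1/a$.

The vectors of $\operatorname{Ran}\Pi_0$ that vanish on $\partial$ form a space of dimension at least $\operatorname{rank}\Pi_0-b$. Each nonzero $x$ in it satisfies $\|Hx\|_2=\|H_0x\|_2<a\|x\|_2$. The min-max principle for $H^2$ gives $\operatorname{rank}\Pi_0\le N(a)+b$. The second summand of (3.1) has dimension at most $kb$. ∎

**Algorithm 1.** Set $a=w$ and $k=\lceil2L\rceil$. For each $\kappa$, independently:

1. Compute an orthonormal basis $Y_\kappa$ of the part of (3.1) supported in $E_\kappa$.
2. Set $U_\kappa=p_m(A_\kappa)Y_\kappa$ and $V_\kappa=Y_\kappa^*$.

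**Theorem 3.2.** *For every Hermitian $A$ with $\|A\|_2\le1$, every partition, every integer $m\ge0$ and every $0<\tau<1$, Algorithm 1 produces $\tilde f$ of the form (1.1) with*
$$\|f(A)-\tilde f\|_2\le(\varepsilon_m^2+\tau^2)^{1/2},\qquad n_b\le N(w)+(\lceil2L\rceil+1)\,b .$$

*Proof.* The size bound is in Lemma 3.1. By finite propagation, $U_\kappa=p_m(A)Y_\kappa$, so $\tilde f=p_m(A)\Pi$.

Put $X=H^2/w^2$ and $t=2L-k+1\in(0,1]$. Lemma 3.1 says that $I-\Pi\preceq X^j$ for $j=k-1$ and for $j=k$. We take a convex combination and use $1+y\le e^y$:
$$I-\Pi\preceq X^{k-1}\big(I+t(X-I)\big)\preceq e^{(k-1+t)(X-I)}=\tau^2e^{2LX}.$$
Since $f(A)=e^{-LX}$, it follows that $f(A)(I-\Pi)f(A)\preceq\tau^2I$.

The error is $\Delta=(f-p_m)(A)\,\Pi+f(A)(I-\Pi)$. The cross terms in $\Delta\Delta^*$ vanish, so
$$\Delta\Delta^*=(f-p_m)(A)\,\Pi\,(f-p_m)(A)+f(A)(I-\Pi)f(A)\preceq(\varepsilon_m^2+\tau^2)I .\qquad∎$$

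The basis $U=[U_1,\dots,U_M]$ is spectrally localized in the sense that $\|(I-P_w)U\|_2\le\varepsilon_m+\tau$, because $|p_m|\le\varepsilon_m+\tau$ on the part of $[-1,1]$ outside the window.

### 3.2. Optimality

**Proposition 3.3.** *(a) For every $m$ there is a real symmetric tridiagonal $A$ of order $m+2$ with $\|A\|_2\le1$ and $|f(A)_{m+2,1}|=\varepsilon_m$. If $\{1\}$ is an element, every $\tilde f$ of the form (1.1) has error at least $\varepsilon_m$, even in the max norm.*

*(b) Let $L\ge20$ and $w\le3/4$. There are real symmetric tridiagonal matrices with $\|A\|_2\le1$, and partitions with arbitrarily large $b$, such that the following holds for all $m$. Every $\tilde f$ of the form (1.1) with $\|f(A)-\tilde f\|_2\le2\tau$ has $n_b\ge N(w)+Lb/80$.*

*Proof.* Given strictly monotone nodes $x_0,\dots,x_{n-1}$ in $[-1,1]$, take probability weights $\omega_i$ proportional to $\prod_{j\ne i}|x_i-x_j|^{-1}$. Let $A$ represent multiplication by $x$ on $\ell^2(\omega)$ in the basis of orthonormal polynomials. It is tridiagonal, and its eigenvalues are the nodes.

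Let $\psi(x_i)=(-1)^i$. Pairing with $\psi$ is a multiple of the divided difference of order $n-1$, so $\psi$ is orthogonal to all polynomials of degree at most $n-2$. The vectors supported on the first $j$ coordinates are the polynomials of degree less than $j$. By orthogonality and a dimension count, the vectors supported on the last $j$ coordinates are these polynomials multiplied by $\psi$.

(a) Take as nodes $m+2$ alternation points of $f-p_m$. The first basis vector is $1$ and the last is $\pm\psi$. Hence
$$|f(A)_{m+2,1}|=|\langle f-p_m,\psi\rangle|=\varepsilon_m .$$
The vertices $1$ and $m+2$ are at distance $m+1$, so $\tilde f_{m+2,1}=0$.

(b) Put $l=\lfloor L/20\rfloor$ and $n=4l$. Take $x_i=\mu\pm iw/(3l)$, with the sign that keeps all nodes in $[-1,1]$. Then $N(w)=3l$ and $\omega_i=2^{1-n}\binom{n-1}i\ge2^{-n}$. Let the two elements be the two halves of the path, so that $b=2$.

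A unit vector $y$ supported in one element is $p$ or $\psi p$, with $\deg p<2l$ and $\max_i|p(x_i)|\ge1$. Newton's forward difference formula gives
$$|p(x_i)|\le\sum_{j<2l}\binom ij2^j\max_{j'<2l}|p(x_{j'})|\le3^n\max_{j'<2l}|p(x_{j'})| .$$
For $j<2l$ we have $f(x_j)\ge\tau^{4/9}$. Since $n\le L/5$,
$$\|f(A)y\|_2\ge\tau^{4/9}(3\sqrt2)^{-n}\ge\tau^{3/4}>2\tau .$$
Thus $\tilde fy\ne0$, and each $U_\kappa$ has at least $2l$ columns. This gives $n_b\ge N(w)+l\ge N(w)+Lb/80$. Direct sums of copies make $b$ arbitrarily large. ∎

## 4. An almost orthonormal basis on an arbitrary graph

In this section $\tau\le1/e$, $0<\delta\le1$, and $1/\beta\ge2$ is an integer. We put
$$\Gamma=\frac6\delta,\qquad k=\Big\lceil\frac4\delta\ln\frac{4\Gamma}{\sqrt\beta}\Big\rceil,\qquad \ell=\frac{\sqrt{1-\mu^2+w}}{w}\,\ln\frac L\beta,\qquad P'=P_{(1+\delta/2)w}.\tag{4.1}$$
Unlike in section 3, $k$ does not depend on $\tau$.

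### 4.1. Choice of the centers

Call a pair $(A,D)$ *admissible* if $A$ is Hermitian with $\|A\|_2\le1$, $D$ is nonnegative and diagonal, and
$$\|D\|_2\le\Gamma/\sqrt\beta,\qquad \tfrac12\|x\|_2\le\|Dx\|_2\le2\Gamma\|x\|_2\quad\text{for }x\in\operatorname{Ran}P'.\tag{4.2}$$
We write $S=\{i:D_{ii}\ne0\}$, and $J$ for the coordinate projector onto $S$.

**Lemma 4.1.** *For every $A$ and every partition there is an admissible pair $(A,D)$ with*
$$|S|\le(1+\delta)\Big(N((1+\delta)w)+(k+1)b+\beta n\Big)+3M.\tag{4.3}$$
*The entries of $D$ on $E_\kappa$ are computed from $A_{E_\kappa,E_\kappa}$ and $\partial\cap E_\kappa$.*

*Proof.* Form (3.1) with $a=(1+\delta)w$ and $k$ from (4.1). Split each $E_\kappa$ into $\lceil\beta|E_\kappa|\rceil$ groups of at most $1/\beta$ vertices, and add the indicator vectors of the groups to this space. The result $\mathcal W$ is a direct sum over the elements, and
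$$\dim\mathcal W\le N(a)+(k+1)b+\beta n+M .$$
Apply Theorem 2.1 in each element. This gives (4.3), and $\|y\|_2\le\|Dy\|_2\le\Gamma\|y\|_2$ on $\mathcal W$. Taking for $y$ the indicator of the group containing $i$ shows that $D_{ii}\le\Gamma/\sqrt\beta$.

Let $x\in\operatorname{Ran}P'$ be a unit vector, and let $y$ be its orthogonal projection onto $\mathcal W$. By Lemma 3.1,
$$\|x-y\|_2\le\Big(\frac{1+\delta/2}{1+\delta}\Big)^k\le e^{-k\delta/4}\le\frac{\sqrt\beta}{4\Gamma}.$$
Hence $\|D(x-y)\|_2\le1/4$ and $3/4\le\|y\|_2\le1$, which proves (4.2). ∎

### 4.2. Decay in the spectral norm

Truncating columns one at a time would bring back the size of the neighborhoods. We therefore measure locality by polynomial degree, uniformly over all admissible pairs.

Fix $\sigma,\mu,\tau,\delta,\beta$. A *family* $X$ assigns to each admissible pair, of any order, a matrix of that order. We write $\|X\|$ for the supremum of the spectral norms of these matrices. A *polynomial of degree at most $r$* is a fixed finite linear combination of words in $A,D,J$, each containing at most $r$ letters $A$. For $\gamma>0$ define
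$$\|X\|_{(\gamma)}=\inf\sum_je^{\gamma r_j}\|X_j\| .$$
The infimum is over all norm convergent expansions $X=\sum_jX_j$ into polynomials $X_j$ of degree at most $r_j$, with $r_j\ge0$.

This quantity is at least $\|X\|$ and is nondecreasing in $\gamma$. Adding, multiplying and taking adjoints of expansions shows that it is countably subadditive, submultiplicative and invariant under adjoints.

**Lemma 4.2.** *(a) If $\|X\|_{(\gamma)}<B$, then for every $r\ge0$ there is a polynomial $X'$ of degree at most $r$ with $\|X-X'\|\le Be^{-\gamma r}$.*

*(b) For $0<\theta\le1$ and $t\ge0$,*
$$\|X\|_{(\theta\gamma)}\le e^{\theta t}\big(\|X\|+2e^{-t}\|X\|_{(\gamma)}\big).$$

*(c) Let $T$ be a Hermitian family with $T\succeq aI$, $a>0$, and $\|T\|_{(\gamma)}\le\Lambda a$. Put $\theta=1/(4\Lambda\ln(16\Lambda))$. Then $\|T^{-\nu}\|_{(\theta\gamma)}\le(2/a)^\nu$ for all $\nu>0$.*

*Proof.* Take an expansion of total weight $B'<B$. Let $X'$ be a finite sum of terms with $r_j\le r$, chosen so that the omitted terms with $r_j\le r$ have weight at most $(B-B')e^{-\gamma r}$. Bounding the terms with $r_j>r$ by their weights gives
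$$\|X-X'\|\le Be^{-\gamma r},\qquad\|X-X'\|_{(\theta\gamma)}\le Be^{-(1-\theta)\gamma r}.$$
The first inequality is (a). It implies $\|X'\|_{(\theta\gamma)}\le e^{\theta\gamma r}(\|X\|+Be^{-\gamma r})$. Add the second inequality, set $r=t/\gamma$, and let $B$ decrease to $\|X\|_{(\gamma)}$. This proves (b).

For (c), let $X=I-T/(\Lambda a)$. Then $\|X\|\le1-1/\Lambda$ and $\|X\|_{(\gamma)}\le2$. Part (b) with $t=\ln(16\Lambda)$ gives
$$\|X\|_{(\theta\gamma)}\le e^{1/(4\Lambda)}\Big(1-\frac3{4\Lambda}\Big)\le1-\frac1{2\Lambda}.$$
The binomial series of $(I-X)^{-\nu}$ has positive coefficients. Hence $\|T^{-\nu}\|_{(\theta\gamma)}\le(\Lambda a)^{-\nu}(2\Lambda)^\nu$. ∎

### 4.3. Algorithm

Put
$$\vartheta=\frac{\delta w}{16\sqrt{1-\mu^2+w}},\qquad \xi=\frac{\tau\beta}{100\,\Gamma}.$$
For $x\in[-1,1]$ with $|x-\mu|\le2w$ we have $1-x^2\le4(1-\mu^2+w)$. An interval of length $\delta w/4$ in this region therefore has angular length at least $2\vartheta$. Lemma 2.2(b) and Lemma 2.2(a) then give, respectively, a function $q$ and a polynomial $g$, both mapping $[-1,1]$ into $[0,1]$, with
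$$\begin{aligned}
q&\ge1-\xi\ \text{ for }|x-\mu|\le w,&\qquad q&\le\xi\ \text{ for }|x-\mu|\ge(1+\delta/4)w,\\
g&\ge1-\beta\ \text{ for }|x-\mu|\le(1+\delta/4)w,&\qquad g&\le\beta\ \text{ for }|x-\mu|\ge(1+\delta/2)w.
\end{aligned}$$
From now on $q$ and $g$ stand for $q(A)$ and $g(A)$. Define the families
$$\begin{aligned}
F&=Dq,&\qquad T&=I-q^2+qF+F^*F,\\
G&=I+(q-F)\,T^{-1}(q+F)^*,&\qquad Z&=GJ\,(JG^*GJ+I-J)^{-1/2}.
\end{aligned}\tag{4.4}$$
The matrix $G$ is designed to have two properties. It recovers a vector $x\in\operatorname{Ran}P_w$ from the samples $Dx$ up to a small error, and it is well conditioned on all of $\mathbb C^n$. The matrix $Z$ orthonormalizes the columns of $G$ indexed by $S$.

**Proposition 4.3.** *The families (4.4) are well defined, and:*

1. $Z^*Z=J$;
2. $\|(I-ZZ^*)P_w\|\le\tau/2$;
3. $\|Z\|_{(\gamma)}\le C\delta^{-C}$ *for some* $\gamma\ge\delta^C/(C\ell)$.

*Proof.* *Step 1: invertibility.* Split $I=P'+(I-P')$. By (4.2) and $\xi\le\beta$,
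$$\|F\|\le3\Gamma,\qquad\|Dg\|\le3\Gamma,\qquad\|q\pm F\|\le4\Gamma.\tag{4.5}$$
Let $x$ be a unit vector and $y=qx$. The matrix $T=I-q^2+q(D+D^2)q$ is Hermitian, and
$$x^*Tx\ge1-\|y\|_2^2+\|Dy\|_2^2 .$$
If $\|y\|_2^2\le3/4$, this is at least $1/4$. Otherwise we use $\|(I-P')y\|_2\le\xi$ and (4.2) to get
$$\|Dy\|_2\ge\tfrac12\|y\|_2-\big(\tfrac12+\Gamma/\sqrt\beta\big)\xi\ge\tfrac13 .$$
Thus $T\succeq I/9$.

Expanding the product shows that
$$T+(q+F)^*(q-F)=I+qDq\succeq I .$$
By the Woodbury identity, $G$ is invertible with
$$G^{-1}=I-(q-F)(I+qDq)^{-1}(q+F)^*,\qquad\|G^{-1}\|\le17\Gamma^2 .$$
Hence $T_1=JG^*GJ+I-J$ satisfies $T_1\succeq(17\Gamma^2)^{-2}I$. It commutes with $J$, so $Z^*Z=J$, and $ZZ^*$ is the orthogonal projector onto $\operatorname{Ran}(GJ)$.

*Step 2: approximation.* Since $(q+F)^*F=T-(I-q^2)$,
$$GF=q-(q-F)\,T^{-1}(I-q^2).$$
Also $F=JF$, so $(I-ZZ^*)GF=0$. Therefore
$$\|(I-ZZ^*)P_w\|\le\|(I-q)P_w\|+36\,\Gamma\,\|(I-q^2)P_w\|\le73\,\Gamma\xi\le\tau/2 .$$

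*Step 3: locality of $F$.* Since $L\ge1$ and $\beta\le1/2$, we have $\ln(2+\ln(1/\xi))\le C\delta^{-1}\ln(L/\beta)$. Both $\deg g$ and the number $1/s$ of Lemma 2.2(b) are thus at most $C\delta^{-2}\ell$. Choose $\gamma_0=c\,\delta^2/\ell$ so that $\gamma_0\deg g\le1$ and $\gamma_0\le s/2$. Lemma 2.2 and (4.5) give
$$\|q\|_{(\gamma_0)}\le C,\qquad\|(I-g)q\|_{(\gamma_0)}\le C,\qquad\|Dg\|_{(\gamma_0)}\le3e\Gamma .$$
The cutoffs are nested, so $\|(I-g)q\|\le\beta$. Lemma 4.2(b), with $\theta=1/2$ and $t=\ln(1/\beta)$, yields
$$\|(I-g)q\|_{(\gamma_0/2)}\le C\sqrt\beta .$$
This factor offsets the size of $D$. From $F=(Dg)q+D(I-g)q$ and $\|D\|\le\Gamma/\sqrt\beta$ we obtain $\|F\|_{(\gamma_0/2)}\le C\Gamma$.

*Step 4: locality of $Z$.* Call a family *local* if it satisfies a bound of the kind in assertion 3. The families $I,J,q,F$ are local. Sums, products and adjoints preserve this property, with new absolute constants. By Lemma 4.2(c), so do the inverse and the inverse square root of a local Hermitian family that is bounded below by $\delta^C/C$. With the lower bounds of Step 1, this shows in turn that $T$, $T^{-1}$, $G$, $T_1$, $T_1^{-1/2}$ and $Z$ are local. The number of operations is fixed, so the final constant is absolute. ∎

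By Proposition 4.3 and Lemma 4.2(a), there is a polynomial $Z_r$ of degree at most $r$ with
$$\|Z-Z_r\|\le\frac\tau{10},\qquad r=C\delta^{-C}\ell L=C\delta^{-C}\,\frac{\sqrt{(1-\mu^2+w)\,L}}{\sigma}\,\ln\frac L\beta.\tag{4.6}$$
Its coefficients depend only on $\sigma,\mu,\tau,\delta,\beta$.

**Algorithm 2.**

1. On each element, compute the weights $D$ of Lemma 4.1.
2. For each $j\in S$, evaluate the $j$-th column of $Z_r$ from the entries of $A$ and $D$ in the ball of radius $r$ about $j$. These columns form $Y$.
3. Set $U=p_m(A)Y$ and $\tilde f=UY^*$.

**Theorem 4.4.** *Let $A$ be Hermitian with $\|A\|_2\le1$, with any graph and any partition. Let $\tau\le1/e$ and $0<\delta\le1$, and let $1/\beta\ge2$ and $m\ge0$ be integers. Define $k$ by (4.1) and $r$ by (4.6), where $C$ is an absolute constant. Then Algorithm 2 produces $Y\in\mathbb C^{n\times n_b}$, each column of which is supported in a ball of radius $r$, such that*
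$$n_b\le(1+\delta)\Big(N((1+\delta)w)+(k+1)b+\beta n\Big)+3M,$$
$$\|Y^*Y-I\|_2\le\tau,\qquad\|(I-YY^*)P_w\|_2\le\tau,\qquad\|f(A)-\tilde f\|_2\le\varepsilon_m+2\tau .$$
*For the partition with one element, $n_b\le(1+\delta)\big(N((1+\delta)w)+\beta n\big)+3$.*

*Proof.* The size bound is (4.3), and the supports follow from finite propagation. The matrix $\hat Y=Z_{:,S}$ has orthonormal columns, $\hat Y\hat Y^*=ZZ^*$, and $\|Y-\hat Y\|_2\le\tau/10$. Hence
$$\|Y^*Y-I\|_2\le\tau/4,\qquad\|YY^*-ZZ^*\|_2\le\tau/4 .$$
Together with Proposition 4.3, this gives the first two inequalities.

Since $f\le\tau$ outside the window, $\|f(A)(I-ZZ^*)\|_2\le\tau/2+\tau$. Also $\|p_m(A)\|_2\le3/2$. The identity
$$f(A)-\tilde f=(f-p_m)(A)\,ZZ^*+f(A)(I-ZZ^*)+p_m(A)(ZZ^*-YY^*)$$
now bounds the error by $\varepsilon_m+\frac32\tau+\frac38\tau$. ∎

The two factors have different roles. The matrix $Y$ is well conditioned, but its columns may have components outside the window. The matrix $U$ satisfies $\|(I-P_w)U\|_2\le(1+\tau)(\varepsilon_m+\tau)$, but it need not be well conditioned.

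*Remark 4.5 (the radius).* The entries of $\tilde f$ vanish at distances above $m+2r$. By Proposition 3.3(a), any approximation that vanishes at distances above an integer $j$ has worst-case error at least $\varepsilon_j$. Take $\mu=0$ and $3\le L\le\sigma^{-2}/2$. The degree needed to approximate $f$ within $\tau$, or within $3\tau$, is then of order $\sqrt L/\sigma$. This follows from the result of Aggarwal and Alman [1] for $e^{-y}$ on $[0,\sigma^{-2}]$, by substituting $y=x^2/\sigma^2$. In this regime, with the least $m$ for which $\varepsilon_m\le\tau$, the range $m+2r$ is optimal up to a factor $O_\delta(\ln(L/\beta))$.

*Remark 4.6 (the term $\beta n$).* This term cannot be dropped. Let $3A$ be the adjacency matrix of a 3-regular expander [14], let $\mu=1$, and let $2w$ be smaller than the spectral gap of $A$. Then $N(2w)=1$, and $f(A)$ fixes the all-ones vector. If $\|f(A)-UV\|_2\le1/2$ for some $V$, the supports of the columns of $U$ must therefore cover at least $3n/4$ vertices. A ball of radius $j$ has at most $3\cdot2^j$ vertices, so columns of radius $j$ force $n_b\ge2^{-j-2}n$. In particular, a basis of size $O(\beta n)$ needs radius at least $\log_2(1/\beta)-O(1)$.

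### 4.4. Complexity

We fix the scalar parameters, regard $p_m$ and $Z_r$ as precomputed, and count a dense eigen-decomposition at cubic cost. Both algorithms then take polynomial time for every partition. If the $(m+r)$-neighborhoods of the elements have bounded size, each element takes bounded work and the total cost is $O(n)$. For Algorithm 1 it suffices that the sets $Q_\kappa$ are bounded, which is the assumption made in [18].

As an example, cut a $d$-dimensional nearest neighbor grid into cubes of side $h$. Then $b\le2dn/h$ and $M=n/h^d$. A value of $h$ depending only on $d,\delta,\beta$ gives
$$n_b\le(1+\delta)N((1+\delta)w)+3\beta n$$
at cost $O(n)$. On an expander, bounded elements force $b$ to be proportional to $n$. There we reach a size of this kind only at polynomial cost.

### 4.5. Computing interior eigenvalues

The Gram matrix $Y^*Y$ has condition number at most $(1+\tau)/(1-\tau)$, so tightening the tolerance no longer harms the conditioning. Spurious eigenvalues can be excluded by the standard device of folding the spectrum [4].

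**Corollary 4.7.** *Let $Y$ be as in Theorem 4.4 and let $z\in[-1,1]$. Let $t_1\le t_2\le\cdots$ be the distances from $z$ to the eigenvalues of $A$. Let $s_1\le s_2\le\cdots$ be the square roots of the eigenvalues of the pencil $(Y^*(A-zI)^2Y,\ Y^*Y)$. Then $s_j\ge t_j$ for all $j\le n_b$, and*
$$s_j\le\frac{t_j+2\tau}{1-\tau}\qquad\text{whenever }t_j<w-|z-\mu| .$$

*Proof.* The lower bound is the min-max principle. For the upper bound, the eigenvectors belonging to $t_1,\dots,t_j$ lie in $\operatorname{Ran}P_w$. If $x$ is a unit vector in their span, then $y=YY^*x$ satisfies $\|x-y\|_2\le\tau$. Thus $\|y\|_2\ge1-\tau$ and $\|(A-zI)y\|_2\le t_j+2\tau$. The image of the span under $YY^*$ is a $j$-dimensional subspace of $\operatorname{Ran}Y$, and the min-max principle applies again. ∎

## 5. Conclusion

With a modified local step, localized spectrum slicing has a spectral norm error bound that does not depend on the graph. Within the block form (1.1), its buffer term is optimal in the worst case, and so is the order of its boundary term. With overlapping factors, every spectral window is captured by an almost orthonormal local basis. Its size exceeds the eigenvalue count of a slightly wider window by a factor $1+\delta$ and a small fraction of $n$.

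We do not know whether this size can be reached at linear cost on every graph of bounded degree, or whether the factor $\ln L$ in the radius is necessary. The constants in section 4 have not been optimized, and the algorithms have not been tested numerically.
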